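\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Hb}{\mathbb H^2}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ac}{\mathcal A}
\newcommand{\e}{\mathbf e}
\newcommand{\NE}{\mathrm{NE}}
\title{Rebates and Competition in Auction Markets:\\ A Short Proof of the Equilibrium Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mastrolia and Xu characterize the Nash equilibria of two market makers in a batch auction by a representation of their rebates and a pointwise fixed-point condition. We give a short proof for bounded controls, bounded continuous investor intensities, and rebates that are square integrable under the reference measure. Beyond Girsanov's theorem and martingale representation under that measure, it consists of one contraction and one identity. It invokes no result on backward equations and no dynamic programming. We recover their theorem when the controlled measure is equivalent to the reference measure, as their model postulates. One sign in the generator is corrected, and uniqueness is understood for a given equilibrium; an example shows that uniqueness across equilibria is false. The same proof gives a necessary and sufficient condition when intensities may vanish.
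\end{abstract}

\section{Introduction}

A batch auction gathers orders during a fixed period and executes them at one price. The quality of that price depends on the market makers, whom an exchange can influence through rebates. Mastrolia and Xu \cite{MX} study this as a contracting problem with two competing makers, each controlling an arrival intensity and the drift of a quoted price.

Their main result, \cite[Theorem 1]{MX}, describes the rebates that induce a Nash equilibrium. Each such rebate is the terminal value of a process with initial value $Y_0$ and sensitivities $Z$ to the sources of noise, and the equilibrium solves, at almost every time, a static game determined by $Z$. This turns the exchange's problem into a control problem over $Z$. Our purpose is to prove the characterization with as little machinery as possible.

\subsection{Backward equations versus dynamic programming}

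The proof in \cite{MX} first represents martingales under each controlled measure. It then imports the well-posedness and comparison theorems of \cite{PPS} for backward stochastic differential equations (BSDEs) with jumps. Necessity comes from the strict comparison theorem of \cite{NR}, and uniqueness from the dynamic programming principle.

Results of this type are well established in other models. The method of \cite{CPT} is applied to several agents in \cite{EP} and to make-take fees in \cite{EMRT,BPR}. The closest general statement with jumps is \cite[Proposition 3.7]{HS}, which follows the dynamic programming approach and assumes positive intensities and a unique static equilibrium. For Brownian games with bounded data, \cite[Lemma 2.2]{LZZ} records the criterion that we use as an immediate fact of BSDE theory; see also \cite{FRZ}. A direct route is due to Sannikov \cite{S07,S08}, and is extended to Poisson signals in \cite{Ber}: one represents the continuation value under the equilibrium measure and tests a deviation. In the present model, this route needs martingale representation under each controlled measure, and a further estimate to make $Z$ square integrable under the reference measure.

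\subsection{A proof under the reference measure}

\paragraph{Contributions and credit.} Our argument has two steps.
\begin{itemize}
\item \textbf{One contraction.} Stochastic integration is an isometry onto $L^2$. On a short interval, the drift of a contract is a small Lipschitz perturbation of this isometry. This gives existence, uniqueness and integrability of $(Y_0,Z)$ at once.
\item \textbf{One identity.} What a maker can gain by deviating is exactly the expected time integral of what it can gain in the static game. This gives necessity and sufficiency at once.
\end{itemize}
Both ideas are classical. The first step is a special case of the existence theorems of \cite{PP,TL}, and we prove it by the short-interval fixed-point method of \cite{LLQ} and \cite[Corollary 2.4, Proposition 3.7]{CN}. It takes a few lines here because the generator does not depend on $Y$. The second step is the verification computation of \cite{S08,CPT}. Our contribution is a complete proof from these two steps. It needs no comparison theorem, dynamic programming, localization, or martingale representation under a controlled measure. It also needs neither compact action sets nor a unique static equilibrium.

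\paragraph{Scope.} Controls are bounded, investor intensities are bounded and continuous, and rebates are square integrable under the reference measure $\Pb^0$. These rebates include the class $\Xi$ for which \cite[Theorem 1]{MX} is stated. The printed statement cannot be kept word for word, for two reasons. A sign in its generator must be changed (Remark \ref{rem:sign}), and its pair $(Y_0,Z)$ is unique only for a given equilibrium (Section \ref{sec:two}), which is also what the proof in \cite{MX} addresses. With these corrections, and the conventions of Remarks \ref{rem:marks} and \ref{rem:dict}, we prove that theorem when the controlled measure is equivalent to $\Pb^0$, as postulated in \cite[Corollary 2.7]{MX}. Without equivalence, we prove an exact criterion under the controlled measure.

Section \ref{sec:model} sets up the model, Section \ref{sec:nash} proves the theorem, and Section \ref{sec:ex} shows by examples that its qualifications are needed. The lemmas are proved in two short appendices.

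\section{The auction market model}\label{sec:model}

\subsection{Orders, prices and controls}

Fix $T,\sigma,\lambda_0,K^p,K^q>0$ and a fee $d\ge0$. Throughout, $i\in\{p,q\}$ is one maker and $j$ is the other. Under $\Pb^0$, the process
\[ C=(N^a,N^b,W,N^p,W^p,N^q,W^q) \]
has independent components. The $N$'s are Poisson processes of rate $\lambda_0$ and the $W$'s are standard Brownian motions. The filtration $(\Fc_t)$ is the completed filtration generated by $C$ and by a $\sigma$-field $\Fc_0$ independent of $C$. In \cite{MX}, $\Fc_0$ is trivial, so that $L^2(\Fc_0)=\R$.

The efficient price is $P^*=P^*_0+\sigma W$ and the quotes are $P^i=P^i_0+\sigma W^i$, with constant initial values. The sizes of the investors' orders are given by a bounded predictable process $r=(r^1,r^2)$. The state of the auction is
\[ X_t=\Big(\int_0^t r^1dN^a,\ \int_0^t r^2dN^b,\ P^*_t,\ \int_0^tP^pdN^p,\ N^p_t,\ \int_0^tP^qdN^q,\ N^q_t\Big). \]
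The clearing price is $\pi(X_T)$ and the trading gain of maker $i$ is $g^i(X_T)$, where
\begin{gather*}
\pi(x)=\frac{x_1-x_2+K^px_4+K^qx_6}{K^px_5+K^qx_7},\\
g^p(x)=K^p(\pi(x)-x_3)(x_5\pi(x)-x_4),\qquad g^q(x)=K^q(\pi(x)-x_3)(x_7\pi(x)-x_6).
\end{gather*}
When $x_5=x_7=0$, neither maker has placed an order and we set $g^p=g^q=0$.

An action of maker $i$ is a pair $u^i=(\mu^i,\lambda^i)\in B\times\Lambda$, where $B\subset\R$ and $\Lambda\subset[0,\infty)$ are nonempty bounded Borel sets. Its cost is $c(u^i)=\frac12(\lambda^i-\lambda_0)^2$. Investors arrive at rates $\lambda^a(\mu,d),\lambda^b(\mu,d)\ge0$, which are bounded and continuous in $\mu=(\mu^p,\mu^q)\in B^2$. (Continuity is implicit in \cite[Lemma 3.3]{MX}, where these functions are differentiated.) For $u=(u^p,u^q)$, put
\[ m(u)=\Big(\lambda^a(\mu,d),\lambda^b(\mu,d),0,\lambda^p,\frac{\mu^p}\sigma,\lambda^q,\frac{\mu^q}\sigma\Big),\qquad m^0=(\lambda_0,\lambda_0,0,\lambda_0,0,\lambda_0,0). \]
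These are the controlled drift and the reference drift of $C$. A strategy is a predictable $B\times\Lambda$-valued process, and $\Ac$ is the set of pairs $\alpha=(\alpha^p,\alpha^q)$ of strategies.

\subsection{Mathematical framework}

Let $M_t=C_t-m^0t$. We equip $\R^7$ with the norm given by
\[ |z|^2=\lambda_0(z_1^2+z_2^2+z_4^2+z_6^2)+z_3^2+z_5^2+z_7^2, \]
and keep the dot for the usual scalar product. Let $\Hb(s,t)$ be the space of predictable $\R^7$-valued processes on $(s,t]$ with $\|Z\|^2=\E^0\int_s^t|Z_v|^2dv<\infty$, and let $\Hb=\Hb(0,T)$. All $L^2$ spaces and stochastic integrals are taken under $\Pb^0$. We use two textbook theorems.

\paragraph{Martingale representation \cite[Theorem III.4.34]{JS}.} For $0\le s<t\le T$, the map
\[ I_{s,t}(y,Z)=y+\int_s^tZ_v\cdot dM_v \]
is an isometry from the Hilbert space $L^2(\Fc_s)\times\Hb(s,t)$ onto $L^2(\Fc_t)$.\footnote{The usual statement has $s=0$ and $\Fc_0$ trivial. It implies this one: the range of $I_{s,t}$ is closed, and it contains every product of a bounded $\Fc_s$-measurable variable with a square-integrable function of the increments of $C$ on $[s,t]$. These products span a dense subspace.}

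\paragraph{Girsanov's theorem \cite[Theorem III.3.11]{JS}.} For $\alpha\in\Ac$, let $L^\alpha_0=1$ and
\[ dL^\alpha_t=L^\alpha_{t-}\Big(\sum_{k=p,q}\frac{\mu^k_t}\sigma\,dW^k_t+\sum_{k=a,b,p,q}\Big(\frac{\lambda^k_t}{\lambda_0}-1\Big)(dN^k_t-\lambda_0dt)\Big). \]
This linear equation has bounded coefficients and relative jumps at least $-1$, so $L^\alpha$ is a nonnegative square-integrable martingale. Under $\Pb^\alpha=L^\alpha_T\,\Pb^0$, the process $C-\int_0^\cdot m(\alpha_t)dt$ is a martingale. Note that $\Pb^\alpha=\Pb^0$ on $\Fc_0$, and that $\Pb^\alpha\sim\Pb^0$ if the four intensities are positive.

To describe the trading gains, let $\e_1,\dots,\e_7$ be the standard basis, write $D^i_t(h)=g^i(X_{t-}+h)-g^i(X_{t-})$, and set
\[ \Gamma^i_t=\big(D^i_t(r^1_t\e_1),\ D^i_t(r^2_t\e_2),\ \sigma\partial_3g^i(X_{t-}),\ D^i_t(P^p_t\e_4+\e_5),\ 0,\ D^i_t(P^q_t\e_6+\e_7),\ 0\big). \]
The next two lemmas are proved in Appendix \ref{app:A}.

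\begin{lemma}[Gains and means]\label{lem:mean}
We have
\begin{equation}\label{eq:gamma}
\Gamma^i\in\Hb\quad\text{and}\quad g^i(X_T)=\int_0^T\Gamma^i_t\cdot dC_t.
\end{equation}
Moreover, for every $H\in\Hb$ and $\alpha\in\Ac$,
\begin{equation}\label{eq:mean}
\E^\alpha\int_0^TH_t\cdot dC_t=\E^\alpha\int_0^TH_t\cdot m(\alpha_t)\,dt.
\end{equation}
\end{lemma}

\begin{lemma}[Representation with a drift]\label{lem:rep}
Let $f_t(z)$ be real-valued, predictable for each $z\in\R^7$, and $k$-Lipschitz in $z$ for a constant $k$, with $\E^0\int_0^Tf_t(0)^2dt<\infty$. For every $\eta\in L^2(\Fc_T)$, exactly one pair $(y,Z)\in L^2(\Fc_0)\times\Hb$ satisfies
\[ \eta=y+\int_0^TZ_t\cdot dM_t-\int_0^Tf_t(Z_t)\,dt. \]
\end{lemma}

\begin{remark}[Cancelled orders]\label{rem:marks}
In \cite{MX}, $r$ is built from independent cancellation marks that are not part of the canonical space. If the marks are fixed, or are placed in $\Fc_0$, then $r$ is predictable, as assumed above. If they are unobserved and $(\Fc_t)$ is the filtration of $C$ alone, replace $g^i(X_T)$ and $\Gamma^i$ by their averages over the marks. Expected payoffs do not change. Property \eqref{eq:gamma} is preserved, since the bound on $\Gamma^i$ is uniform in the marks and integration against $C$ is continuous and linear on $\Hb$. We use nothing else about the gains, so the results below cover this reading too.
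\end{remark}

\section{Rebate contracts: the game between the makers}\label{sec:nash}

A contract is a pair $\xi=(\xi^p,\xi^q)\in L^2(\Fc_T)^2$. The payoff of maker $i$ is
\[ V^i(\alpha)=\E^\alpha\Big[\xi^i+g^i(X_T)-\int_0^Tc(\alpha^i_t)\,dt\Big], \]
which is finite because $L^\alpha_T\in L^2$. We write $(\beta^i,\alpha^j)$ for the pair in which $i$ plays $\beta^i$ and $j$ plays $\alpha^j$. The set $\NE(\xi,d)$ of Nash equilibria consists of the $\alpha\in\Ac$ with $V^i(\alpha)=\sup_{\beta^i}V^i(\beta^i,\alpha^j)$ for both $i$.

\subsection{Best response of one maker}

Define the generator of maker $i$, and its supremum over that maker's actions, by
\begin{align}
F^i_t(z,u)&=(z+\Gamma^i_t)\cdot m(u)-z\cdot m^0-c(u^i),\label{eq:F}\\
\bar F^i_t(z,u^j)&=\sup_{u^i\in B\times\Lambda}F^i_t\big(z,(u^i,u^j)\big).\notag
\end{align}

\begin{remark}[A sign]\label{rem:sign}
Expanding \eqref{eq:F} gives the generator of \cite{MX}, except that the term $(\mu^pz_5+\mu^qz_7)/\sigma$ is printed there with a minus sign. The plus sign is forced, because $W^i$ has drift $+\mu^i/\sigma$ under $\Pb^\alpha$, both here and in \cite[Appendix B]{MX}. With the printed sign, the rebate $\sigma W^p_T-g^p(X_T)$ would prescribe the smallest $\mu^p$, although the resulting payoff is $\E^\alpha\int_0^T(\mu^p_t-c(\alpha^p_t))dt$.
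\end{remark}

The following lemma is proved in Appendix \ref{app:B}.

\begin{lemma}[Gain from deviating]\label{lem:best}
Let $\xi^i\in L^2(\Fc_T)$ and fix a strategy $\alpha^j$. Exactly one pair $(Y^i_0,Z^i)\in L^2(\Fc_0)\times\Hb$ satisfies
\begin{equation}\label{eq:bar}
\xi^i=Y^i_0+\int_0^TZ^i_t\cdot dM_t-\int_0^T\bar F^i_t(Z^i_t,\alpha^j_t)\,dt,\qquad\Pb^0\text{-a.s.}
\end{equation}
We have $\sup_{\beta^i}V^i(\beta^i,\alpha^j)=\E^0Y^i_0$ and, for every strategy $\alpha^i$,
\begin{equation}\label{eq:gap}
\E^0Y^i_0-V^i(\alpha)=\E^\alpha\int_0^T\big[\bar F^i_t(Z^i_t,\alpha^j_t)-F^i_t(Z^i_t,\alpha_t)\big]dt.
\end{equation}
\end{lemma}

\subsection{Nash equilibria of the two makers}

At a given $(t,\omega)$, we say that $u=(u^p,u^q)$ solves (FP) at $z=(z^p,z^q)$ if
\begin{equation}\tag{FP}
F^i_t(z^i,u)=\bar F^i_t(z^i,u^j),\qquad i=p,q.
\end{equation}
This is the fixed-point system of \cite{MX}: each action maximizes its own maker's generator, given the other action.

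\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, let $\xi\in L^2(\Fc_T)^2$ and $\alpha\in\Ac$. Consider the following conditions, in which $(Y_0,Z)$ ranges over $L^2(\Fc_0)^2\times(\Hb)^2$.
\begin{itemize}
\item[(i)] $\alpha\in\NE(\xi,d)$.
\item[(ii)] There is a pair $(Y_0,Z)$ such that $\alpha_t$ solves \textup{(FP)} at $Z_t$, $dt\otimes\Pb^0$-a.e., and
\begin{equation}\label{eq:contract}
\xi^i=Y^i_0+\int_0^TZ^i_t\cdot dM_t-\int_0^TF^i_t(Z^i_t,\alpha_t)\,dt,\qquad\Pb^0\text{-a.s.},\quad i=p,q.
\end{equation}
\item[(iii)] There is a pair $(Y_0,Z)$ such that $\alpha_t$ solves \textup{(FP)} at $Z_t$, $dt\otimes\Pb^\alpha$-a.e., and \eqref{eq:bar} holds for $i=p,q$.
\end{itemize}
Then \textup{(ii)} $\Rightarrow$ \textup{(iii)} $\Leftrightarrow$ \textup{(i)}. If $\Pb^\alpha\sim\Pb^0$, all three conditions are equivalent. The pair in \textup{(ii)} or \textup{(iii)} is unique for the given $\alpha$. More precisely, $(Y^i_0,Z^i)$ is determined by $\xi^i$ and $\alpha^j$, and $V^i(\alpha)=\E^0Y^i_0$.
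\end{theorem}

\begin{proof}
By Lemma \ref{lem:best}, exactly one pair satisfies \eqref{eq:bar} for both makers, and $\alpha^i$ is a best response to $\alpha^j$ if and only if the right side of \eqref{eq:gap} is zero. Its integrand is nonnegative, so this happens if and only if the $i$-th equation of (FP) holds $dt\otimes\Pb^\alpha$-a.e. Hence (i) $\Leftrightarrow$ (iii).

If (FP) holds $dt\otimes\Pb^0$-a.e., then \eqref{eq:bar} and \eqref{eq:contract} are the same equation. Thus (ii) is (iii) with $\Pb^0$ in place of $\Pb^\alpha$. Since $\Pb^\alpha\ll\Pb^0$, we get (ii) $\Rightarrow$ (iii), and the converse holds when $\Pb^\alpha\sim\Pb^0$. In both cases the pair is that of Lemma \ref{lem:best}, which gives the last assertions.
\end{proof}

We now restate the result in the terms of \cite{MX}. Let $\hat a(x,z,r,P,d)$ be a measurable choice of a solution of (FP) where one exists, and let $R^p_0,R^q_0$ be reservation utilities. The class $\Xi$ consists of the contracts defined by \eqref{eq:contract} from a pair $(Y_0,Z)$ with $Y^i_0\ge R^i_0$ and from the control $\hat\alpha_t=\hat a(X_{t-},Z_t,r_t,P_t,d)$, which must be defined almost everywhere.

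\begin{corollary}[The characterization of Mastrolia and Xu]\label{cor:MX}
We have $\Xi\subset L^2(\Fc_T)^2$, and each $\xi\in\Xi$ has its control $\hat\alpha$ as a Nash equilibrium.

Suppose in addition that $\Pb^\alpha\sim\Pb^0$ for all $\alpha\in\Ac$, and let $\xi\in L^2(\Fc_T)^2$. Then $\NE(\xi,d)\ne\emptyset$ if and only if $\xi$ has the form \eqref{eq:contract} with a control that solves \textup{(FP)} at $Z$ almost everywhere. The equilibria are exactly these controls, and each has a unique pair $(Y_0,Z)$. Each equals $\hat a(X_{t-},Z_t,r_t,P_t,d)$ almost everywhere on the set where \textup{(FP)} has a single solution.
\end{corollary}

\begin{proof}
The inclusion holds because $|F^i_t(z,u)|$ is at most a constant times $1+|z|+|\Gamma^i_t|$. The rest is Theorem \ref{thm:main}, applied to each control.
\end{proof}

\begin{remark}[The class of integrands]\label{rem:dict}
The requirement $Z\in\mathcal U$ of \cite{MX} has three parts. The first is square integrability, which we take under $\Pb^0$, where the BSDEs of \cite{MX} are posed. The second is a uniform bound on $\E^\alpha|Y^i_t|$, where $Y^i_t$ is the right side of \eqref{eq:contract} with $t$ in place of $T$. This follows from $\E^\alpha|Y^i_t|\le\|L^\alpha_T\|_2\|Y^i_t\|_2$, since in \cite{MX} the drift $m$ is bounded uniformly in the action and the fee. The third is that (FP) be solvable at $Z_t$. We read this at the current state $(X_{t-},r_t,P_t)$, as in the state-dependent examples of \cite[Remark 3.4]{MX}, so it is part of (ii).
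\end{remark}

\section{Interpretation and limits of the characterization}\label{sec:ex}

In the examples below, the rebate cancels the trading gain and replaces it with a simpler payoff. The constant $R$ can be taken large enough to meet any reservation utilities. If $Z^i=H^i-\Gamma^i$, then \eqref{eq:gamma} and \eqref{eq:F} turn \eqref{eq:contract} into
\begin{equation}\label{eq:H}
\xi^i+g^i(X_T)=Y^i_0+\int_0^TH^i_t\cdot dC_t-\int_0^T\big[H^i_t\cdot m(\alpha_t)-c(\alpha^i_t)\big]dt,
\end{equation}
and (FP) says that each $u^i$ maximizes $H^i_t\cdot m(u)-c(u^i)$.

\subsection{One contract with two representations}\label{sec:two}

Let $B=[-\mu_\infty,\mu_\infty]$ with $\mu_\infty>0$, let $\lambda_0\in\Lambda$, and let $\lambda^a,\lambda^b$ be positive, for instance constant. Consider
\[ \xi^i=R-g^i(X_T)+\int_0^T(1+W^i_t)\,dW^j_t,\qquad i=p,q. \]
For either value $\kappa=\pm\mu_\infty/\sigma$, take
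\[ H^p_t=\kappa(T-t)\e_5+(1+W^p_t)\e_7,\qquad H^q_t=\kappa(T-t)\e_7+(1+W^q_t)\e_5. \]
Then
\[ H^i_t\cdot m(u)-c(u^i)=\kappa(T-t)\frac{\mu^i}\sigma+(1+W^i_t)\frac{\mu^j}\sigma-\frac{(\lambda^i-\lambda_0)^2}2. \]
For $t<T$, the only solution of (FP) is therefore $\mu^p=\mu^q=\sigma\kappa$ and $\lambda^p=\lambda^q=\lambda_0$. Since $\int_0^T(T-t)dW^i_t=\int_0^TW^i_tdt$, equation \eqref{eq:H} holds for this control with
\[ Y^i_0=R+\kappa T+\tfrac12\kappa^2T^2. \]
The same contract thus has two equilibria, with different $Y_0$ and different $Z$. Along each of them (FP) has a single solution, so both pairs generate $\xi$ as an element of $\Xi$, whatever the choice of $\hat a$. The uniqueness in \cite[Theorem 1]{MX} is therefore false if it is read across equilibria.

Nor does one choice of $\hat a$ capture all equilibria when (FP) has several solutions. For $\xi^i=R-g^i(X_T)$, every control with $\lambda^p=\lambda^q=\lambda_0$ is an equilibrium, and all of them have $H^p=H^q=0$.

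\subsection{Vanishing intensities}

Let $\Lambda=[0,\lambda_\infty]$ with $\lambda_\infty\ge\lambda_0$. This choice appears in \cite[Corollary 3.5]{MX}, and it allows $\Pb^\alpha\not\sim\Pb^0$. Consider
\[ \xi^p=R-g^p(X_T)-\lambda_0N^p_T,\qquad\xi^q=R-g^q(X_T). \]
For every $\alpha$, the pair of Lemma \ref{lem:best} is given by $H^p=-\lambda_0\e_4$, $H^q=0$ and $Y_0=(R-\lambda_0^2T/2,\,R)$. Indeed, $H^p\cdot m(u)-c(u^p)=-\frac12((\lambda^p)^2+\lambda_0^2)$, so (FP) means that $\lambda^p=0$ and $\lambda^q=\lambda_0$.

Take $\mu$ constant, $\lambda^q=\lambda_0$ and $\lambda^p_t=\lambda_0\mathbf 1_{\{N^p_{t-}\ge1\}}$. The density $L^\alpha$ vanishes at the first jump of $N^p$, so $N^p$ does not jump under $\Pb^\alpha$. Hence (iii) holds and $\alpha$ is an equilibrium. Condition (ii) fails, because $N^p$ jumps with positive probability under $\Pb^0$. Equivalence of the measures therefore cannot be dropped from (i) $\Rightarrow$ (ii), and (iii) is the criterion to use in its absence.

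\appendix

\section{Proofs of Lemmas \ref{lem:mean} and \ref{lem:rep}}\label{app:A}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
When $x_5,x_7$ are nonnegative integers, not both zero, the denominator of $\pi$ is at least $\min(K^p,K^q)$. Hence $|\Gamma^i_t|$ is bounded by a polynomial in $\sup_{s\le T}|C_s|$. This variable has all moments under $\Pb^0$, so $\Gamma^i\in\Hb$.

The four Poisson processes jump finitely often and never together. At each jump, $g^i(X)$ moves by the corresponding component of $\Gamma^i$. Between jumps only $X^3$ moves, and $g^i$ is affine in $x_3$, so $dg^i(X_t)=\sigma\partial_3g^i(X_{t-})dW_t$. As $g^i(X_0)=0$, summing these increments gives \eqref{eq:gamma}.

For bounded elementary $H$, equation \eqref{eq:mean} is the $\Pb^\alpha$-martingale property of $C-\int_0^\cdot m(\alpha_t)dt$. Such processes are dense in $\Hb$. Both sides of \eqref{eq:mean} are continuous on $\Hb$, because the two integrals are continuous maps into $L^2$ and $L^\alpha_T\in L^2$.
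\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Suppose that $k^2(t-s)<1$ and $\zeta\in L^2(\Fc_t)$. A pair $(y,Z)\in L^2(\Fc_s)\times\Hb(s,t)$ satisfies
\begin{equation}\label{eq:local}
\zeta=y+\int_s^tZ_v\cdot dM_v-\int_s^tf_v(Z_v)\,dv
\end{equation}
if and only if it is a fixed point of
\[ (y,Z)\longmapsto I_{s,t}^{-1}\Big(\zeta+\int_s^tf_v(Z_v)\,dv\Big). \]
This map is a contraction, since $I_{s,t}$ is an isometry and, by Cauchy--Schwarz,
\[ \Big\|\int_s^t\big(f_v(Z_v)-f_v(Z'_v)\big)dv\Big\|_2\le k\sqrt{t-s}\,\|Z-Z'\|. \]
So \eqref{eq:local} has exactly one solution.

Cut $[0,T]$ into finitely many such intervals. Solve \eqref{eq:local} on the last one with $\zeta=\eta$, and use the resulting $y$ as $\zeta$ on the preceding one. Continuing down to time $0$ gives a solution on $[0,T]$. Conversely, for any solution on $[0,T]$, the values of $y+\int_0^\cdot Z\cdot dM-\int_0^\cdot f(Z)dv$ at the division points are square integrable and satisfy these same equations. The solution is therefore unique.
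\end{proof}

\section{Proof of Lemma \ref{lem:best}}\label{app:B}

\emph{Step (a): the pair.} Fix a dense sequence $(u_n)$ in $B\times\Lambda$. Since $F^i$ is continuous in the action, the supremum defining $\bar F^i$ may be taken over $(u_n)$. Hence $f_t(z)=\bar F^i_t(z,\alpha^j_t)$ is predictable. Since $m$ and $c$ are bounded, $f$ is uniformly Lipschitz in $z$, and $|f_t(0)|$ is at most a constant times $1+|\Gamma^i_t|$. Lemma \ref{lem:rep} gives the unique pair satisfying \eqref{eq:bar}.

\emph{Step (b): the identity.} Adding \eqref{eq:gamma} to \eqref{eq:bar} gives
\[ \xi^i+g^i(X_T)=Y^i_0+\int_0^T(Z^i_t+\Gamma^i_t)\cdot dC_t-\int_0^T\big[Z^i_t\cdot m^0+\bar F^i_t(Z^i_t,\alpha^j_t)\big]dt. \]
Subtract $\int_0^Tc(\alpha^i_t)dt$ and take the expectation under $\Pb^\alpha$. By \eqref{eq:mean}, and since $\E^\alpha Y^i_0=\E^0Y^i_0$,
\[ V^i(\alpha)=\E^0Y^i_0+\E^\alpha\int_0^T\big[(Z^i_t+\Gamma^i_t)\cdot m(\alpha_t)-Z^i_t\cdot m^0-c(\alpha^i_t)-\bar F^i_t(Z^i_t,\alpha^j_t)\big]dt. \]
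By \eqref{eq:F}, this is \eqref{eq:gap}.

\emph{Step (c): the value.} The integrand in \eqref{eq:gap} is nonnegative, so no strategy of maker $i$ earns more than $\E^0Y^i_0$ against $\alpha^j$. Given $\varepsilon>0$, let $\beta^i_t$ be the first $u_n$ such that
\[ F^i_t\big(Z^i_t,(u_n,\alpha^j_t)\big)>\bar F^i_t(Z^i_t,\alpha^j_t)-\varepsilon. \]
This process is predictable, and \eqref{eq:gap} applied to it gives $V^i(\beta^i,\alpha^j)\ge\E^0Y^i_0-\varepsilon T$. Hence $\sup_{\beta^i}V^i(\beta^i,\alpha^j)=\E^0Y^i_0$. \qed

\end{document}
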